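# Understanding Coupling in Survival Models through the Norm Cost of Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep survival models approach the infimum of their training loss only as their weights diverge. Existing bounds on this divergence do not show how it depends on the width $u$ of the shared embedding and the number $m$ of time intervals. We determine that dependence up to absolute constants. To bring every subject within $\varepsilon$ of a perfect fit, with embeddings in the unit ball, N-MTLR needs last-layer rows of norm
$$\log(1/\varepsilon)\,m^{1/(2^u-1)}.$$
For Nnet-Survival and PC-Hazard the exponent is $2/(u+1)$, and for DeepSurv width does not help at all. Cumulative logits therefore resolve doubly exponentially many intervals: width $\log_2\log m+O(1)$ is necessary and sufficient for weights that do not grow with $m$. This economy is not benign. We determine the whole trade-off between norm and test loss for N-MTLR at each fixed width. At every fixed width $u\ge2$, all fits of nearly minimal norm have a test loss that exceeds that of the best interpolating fit by a power of $m$.

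## 1 Introduction

A central lesson of statistical learning theory is that the size of a network's weights can matter more than their number (Bartlett, 1998). When many models fit the training data, one therefore asks how small a norm suffices, and whether the fit of smallest norm predicts well.

Liu, Cai and Li (2025) brought the first question to survival analysis. They studied DeepSurv (Katzman et al., 2018), PC-Hazard (Kvamme and Borgan, 2021), Nnet-Survival (Gensheimer and Narasimhan, 2019) and N-MTLR (Yu et al., 2011; Fotso, 2018). Each model applies a linear layer to an embedding shared by all time points. Their margin-budget lemmas show that an excess loss of $\varepsilon$ forces the product of the last-layer norm and the embedding radius to grow at least like $\log(1/\varepsilon)$. This rate is the same for all four models. They regard the cumulative logits of N-MTLR as a restriction on fitting, and they list the effect of such coupling under bounded norms as a future direction.

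We ask a quantitative question about the same objects: **how many time intervals can a shared embedding of width $u$ resolve with a given norm, and what does a small norm cost in test loss?**

Sphere packing suggests an answer that is exponential in $u$, and we confirm this for the two hazard models. For N-MTLR it is wrong. With rows of norm $B$ per unit of margin, N-MTLR resolves about $B^{2^u-1}$ intervals. One, two and three features give $B$, $B^3$ and $B^7$. Our construction is a counter in which each new digit roughly squares the period. The matching bound comes from slicing the embedding space with random hyperplanes.

The same two arguments determine the price in test loss. For fixed $u$ and noisy outcomes, every fit of nearly minimal norm has test loss of order $\log(1/\varepsilon)\,m^{1+1/(2^u-1)}$. A fit with the same training accuracy and a larger norm achieves $\log(1/\varepsilon)\,m^{2/u}$. All proofs are given in Appendix A.

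## 2 Background and related work

### 2.1 Existing results for narrow embeddings

We use the unconstrained features model (Mixon et al., 2022; Fang et al., 2021), in which the hidden layers may produce any embedding of the training subjects.

For an ordinary softmax with $m$ classes, unit-norm weights and features, and no biases, Jiang et al. (2024) bound the optimal margin between the orders $m^{-2/(u-1)}$ and $m^{-1/(u-1)}$. For ordered labels, Ma, Obuchi and Tanaka (2025) study cumulative link models with fixed thresholds. These models have a single weight vector, and the optimal features collapse onto a line. Neither work covers a layer whose parameters are the *differences* between the weights of adjacent classes, as they are in N-MTLR. We know of no earlier result with the exponent $1/(2^u-1)$ for such a layer, or of the trade-off in Theorem 4.8.

Several ingredients are classical. The geometry of the hazard models is the convex separation of Artstein et al. (2004). We treat it with spherical caps in the style of Dudley (1974) and Bronshteyn and Ivanov (1975), and claim no novelty for that technique. Our slicing argument uses the random-hyperplane identity of Goemans and Williamson (1995). Periodic codes with geometrically growing periods are familiar as positional encodings (Vaswani et al., 2017); our periods grow doubly exponentially.

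### 2.2 Loss functions in survival models

Fix right-censored data $(x_i,T_i,\delta_i)_{i=1}^n$ and a grid $\tau_0<\dots<\tau_m$ with $m\ge2$. Let $j(i)$ be the interval containing $T_i$. A network of width $u$ has logits
$$z(x)=Wf(x)+b,\qquad f(x)\in\mathbb R^u.$$
The matrix $W$ has one row for DeepSurv and rows $w_1,\dots,w_m$ otherwise. We also regard each logit as an affine function of the embedding. With $\eta_k=\log(1+e^{z_k})$, the loss terms of subject $i$ are as follows.

*DeepSurv.* $\ \ell_i=\delta_i\log\sum_{l:\,T_l\ge T_i}e^{z(x_l)-z(x_i)}$.

*PC-Hazard.* $\ \ell_i=\sum_{k<j(i)}\eta_k+\rho_i\eta_{j(i)}-\delta_i\log\eta_{j(i)}$, where $\rho_i\in(0,1]$ is the fraction of interval $j(i)$ spent at risk.

*Nnet-Survival.* $\ \ell_i=\sum_{k\le j(i)}\eta_k-\delta_iz_{j(i)}$.

*N-MTLR.* $\ \ell_i=-\delta_i\log p_{j(i)}-(1-\delta_i)\log\sum_{k>j(i)}p_k$, where
$$p_k=\frac{e^{C_k}}{\sum_le^{C_l}},\qquad C_k=\sum_{l\ge k}z_l .$$

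The infimum of $\ell_i$ is $\delta_i(1+\log\rho_i)$ for PC-Hazard and zero for the other models.

## 3 Approximate interpolation and the margin budget

**Assumption 3.1.** The covariate vectors are distinct and every interval contains an event. For N-MTLR, nobody is censored in the last interval.

The last condition keeps the N-MTLR loss finite. It holds if everyone who outlives $\tau_{m-1}$ is counted as an event in interval $m$. Assumption 3.1 is in force throughout. We also fix
$$0<\varepsilon\le1/16,\qquad \gamma=\log(1/\varepsilon).$$
Euclidean norms are written $|\cdot|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Definition 3.2 ($\varepsilon$-interpolation).** A network *$\varepsilon$-interpolates* if every $\ell_i$ is within $\varepsilon$ of its infimum.

A total excess loss of at most $\varepsilon$ implies $\varepsilon$-interpolation, and is implied by $(\varepsilon/n)$-interpolation.

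**Definition 3.3 (Margin budget).** Let $R=\max_i|f(x_i)|$. The *budget* and the *maximal budget* of a network are
$$\beta=\frac Rm\sum_{k=1}^m|w_k|,\qquad \beta_{\max}=R\max_k|w_k| .$$
For DeepSurv both equal $R|W|$. We write $\beta^*(u)$ for the infimum of $\beta$ over all $\varepsilon$-interpolating triples $(f,W,b)$ of width $u$.

Our lower bounds concern $\beta$ and hold for every architecture producing $f$. Our constructions control the larger quantity $\beta_{\max}$. They prescribe $f$ at $n$ distinct points, which a ReLU network with $n$ hidden units and linear outputs can realize.

The results therefore also determine the least value of $R\|W\|_F/\sqrt m$, which lies between $\beta$ and $\beta_{\max}$. They determine the least value of $R\|W\|_2$, the quantity bounded by Liu et al., within a further factor $\sqrt u$.

## 4 Theoretical analysis

### 4.1 DeepSurv

A scalar score uses only one direction of the embedding. This gives an elementary baseline.

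**Proposition 4.1 (Budget of DeepSurv).** *Suppose there are $N\ge2$ events and no tied times, and let $r$ be the size of the largest risk set of an event. Then $\beta^*(u)\asymp N\gamma+\log r$ for every $u\ge1$.*

### 4.2 PC-Hazard and Nnet-Survival

In a hazard model, row $j$ must separate the events of interval $j$ from all later survivors. Earlier events impose no constraint on it. The intervals can therefore be removed from a ball one spherical shell at a time.

**Theorem 4.2 (Budget of the hazard models).** *For Nnet-Survival and every $u\ge1$,*
$$\beta^*(u)\asymp\big(\gamma+\min\{u,\log m\}\big)\,m^{2/(u+1)} .$$
*For PC-Hazard the same lower bound holds, and the upper bound holds once $\gamma\ge\max_{i:\delta_i=1}1/\rho_i$.*

### 4.3 N-MTLR

Let $v_k$ be the gradient of the affine function $C_k$. Then $w_k=v_k-v_{k+1}$ for $k<m$, so the budget pays for the length of the path $v_1,\dots,v_m$. Conversely, any affine functions $C_1,\dots,C_m$ define an N-MTLR layer with the same probabilities, by taking $z_k=C_k-C_{k+1}$ and $z_m=0$.

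**Theorem 4.3 (Budget of N-MTLR).** *For every $m\ge2$ and $u\ge1$,*
$$\beta^*(u)\asymp\gamma\,m^{1/(2^u-1)} .$$

Say that $j$ *wins by $\mu$* at a point $y$ if $C_j(y)-C_k(y)\ge\mu$ for all $k\ne j$. The lower bound rests on the following fact about affine functions.

**Lemma 4.4 (Slicing).** *Let $C_1,\dots,C_m$, $m\ge1$, be affine functions on $\mathbb R^u$ with gradients $v_j$. Suppose each $j$ wins by $1$ at a point $f_j$ of the unit ball, and let $\Lambda\ge\max\{1,\sum_{j<m}|v_{j+1}-v_j|\}$. For each $k\in\{0,\dots,u\}$ there is an affine subspace $H$ of dimension $u-k$ such that at least*
$$m\left(\frac{m}{32\pi\Lambda}\right)^{2^k-1}$$
*indices win by $1/2$ somewhere in $H\cap\operatorname{conv}\{f_1,\dots,f_m\}$.*

The idea is that an index whose gradient is close to another gradient must win along a long segment. A random hyperplane meets about $m^2/\Lambda$ of these segments. Each slice thus squares the ratio $m/\Lambda$, and after $u$ slices at most one winner can remain.

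**Lemma 4.5 (Counter embedding).** *Let $q_1,\dots,q_u\ge2$ be integers with $q_{s+1}\le q_s^2/2$ and $q_1\cdots q_u\ge m$. Then some N-MTLR network of width $u$ $\varepsilon$-interpolates and satisfies*
$$\beta_{\max}\lesssim\gamma q_1,\qquad \max_{i,k}\{-\log p_k(x_i)\}\lesssim\gamma u^2\max_sq_s^2 .$$

Think of coordinate $s$ as a digit of the interval index, taking $q_s$ values. Distinguishing two consecutive values requires a change of order $q_s$ in $v_k$. But this digit advances only once in $P=q_1\cdots q_{s-1}$ intervals, and the cumulative sum lets $P$ rows share the change. Rows of norm $B$ therefore support $q_s\approx BP$, which raises the period from $P$ to $BP^2$. The proof turns the digits into continuous waves, so that no single row pays for a carry.

**Corollary 4.6 (Width needed for bounded weights).** *Let $K$ exceed a sufficiently large absolute constant. The least width at which N-MTLR $\varepsilon$-interpolates with $\beta_{\max}\le K\gamma$ is*
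$$\log_2\Big(1+\frac{\log m}{\log K}\Big)+O(1).$$
*For PC-Hazard and Nnet-Survival, $\beta^*(u)\gtrsim\log m$ at every width.*

### 4.4 Test loss of N-MTLR

We measure prediction at the training covariates. Draw a fresh outcome for each $x_i$, and let $\mathcal L_{\rm test}$ be the expected N-MTLR loss of these outcomes, averaged over $i$. This quantity does not depend on how $f$ extrapolates.

**Assumption 4.7.** For some $\kappa>0$, every interval contains at least $\kappa n/m$ training events. For all $i$ and $k$, the fresh outcome at $x_i$ is an event in interval $k$ with probability at least $\kappa/m$. Fresh outcomes are not censored in the last interval.

This describes a roughly balanced grid and covariates that do not determine the event time. For $B,Q\ge1$, define
$$\Phi_u(B,Q)=\prod_{s=1}^u\min\big\{B^{2^{s-1}},\sqrt Q\big\}=\min_{0\le k\le u}B^{2^k-1}Q^{(u-k)/2}.$$

**Theorem 4.8 (Trade-off between budget and test loss).** *Let Assumption 4.7 hold and let $B,Q\ge1$.*

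*(a) If $m\le\Phi_u(B,Q)$, some $\varepsilon$-interpolating N-MTLR network of width $u$ has $\beta_{\max}\lesssim\gamma B$ and $\mathcal L_{\rm test}\lesssim u^2\gamma Q$.*

*(b) If an $\varepsilon$-interpolating N-MTLR network of width $u$ has $\beta\le\gamma B$ and $\mathcal L_{\rm test}\le\kappa^2\gamma Q$, then $m\le\Phi_u\big(256\pi B,(48u)^2Q\big)$.*

For fixed $u$ and $\kappa$, the two parts match up to constants along the whole trade-off. Its endpoints are as follows.

**Corollary 4.9 (Minimal norm is not benign).** *Let Assumption 4.7 hold and fix $K>1$. Among $\varepsilon$-interpolating N-MTLR networks of width $u$, the following hold with constants depending only on $u$, $\kappa$ and $K$.*

*(i) Every network with $\beta\le K\beta^*(u)$ has $\mathcal L_{\rm test}\asymp\gamma\,m^{1+1/(2^u-1)}$.*

*(ii) The infimum of the test loss has order $\gamma m^{2/u}$. This order is reached with $\beta_{\max}\lesssim\gamma m^{1/u}$, and every network within a factor $K$ of the infimum has $\beta\gtrsim\gamma m^{1/u}$.*

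Part (i) applies in particular to a fit that minimizes $\|W\|_F$ subject to $\varepsilon$-interpolation and $R\le1$. Its test loss exceeds the best by a factor of order $m^{1/3}$ when $u=2$ and $m^{10/21}$ when $u=3$. The exponent tends to $1$ as $u$ grows.

### 4.5 Summary

For fixed width and sufficiently small $\varepsilon$, the orders of $\beta^*(u)/\gamma$ are:

| Model | $u=1$ | $u=2$ | $u=3$ | General $u$ |
|---|---|---|---|---|
| DeepSurv ($N$ events) | $N$ | $N$ | $N$ | $N$ |
| PC-Hazard, Nnet-Survival | $m$ | $m^{2/3}$ | $m^{1/2}$ | $m^{2/(u+1)}$ |
| N-MTLR | $m$ | $m^{1/3}$ | $m^{1/7}$ | $m^{1/(2^u-1)}$ |

Coupling makes interpolation far cheaper in norm, because many small rows add up to large differences between the logits of distant intervals. Those same differences are charged as loss when a fresh event falls in another interval.

## 5 Future work

Three questions remain. First, our theorems describe which fits exist. They do not say where gradient training lands on the trade-off. Second, the budget charges only the last layer and the embedding radius. The lower bounds hold for any hidden layers, but the counter embedding may be expensive for those layers to produce. Third, we have not optimized constants. Doing so, and removing the factors $u^2$ in Theorem 4.8, would show how large these effects are on the grids used in practice.

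## Appendix A: Proofs

In the lower bounds we rescale $f$ and $W$ so that $R=1$, which changes neither the logits nor the budget. We repeatedly use $e^\varepsilon-1\le2\varepsilon$ and $\log(1/(4\varepsilon))\ge\gamma/2$. We also use the volume bound that a $\delta$-separated subset of a $d$-dimensional ball of radius $r$ has at most $(1+2r/\delta)^d$ points.

### A.1 Proof of Proposition 4.1 (Budget of DeepSurv)

For each event $i$, interpolation gives $\sum_{l\ne i,\,T_l\ge T_i}e^{z(x_l)-z(x_i)}\le2\varepsilon$. Consecutive events thus have scores at least $\gamma/2$ apart, in decreasing order. All scores lie in an interval of length $2\beta$, so $2\beta\ge(N-1)\gamma/2$. The largest risk set gives $(r-1)e^{-2\beta}\le2\varepsilon$, so $2\beta\ge\log r$.

Conversely, use one coordinate to give the $a$-th event the score $-2\gamma a$ and every censored subject the score $-2\gamma(N+1)-\log r$. Each loss term is then at most $\varepsilon^2/(1-\varepsilon^2)+\varepsilon^2\le\varepsilon$. ∎

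### A.2 Proof of Theorem 4.2 (Budget of the hazard models)

**Step 1: Consequences of small loss.** Let $f_k$ be the embedding of one event in interval $k$. In both models, the terms before the event give $\sum_{j<k}e^{z_j(f_k)}\le e^\varepsilon-1\le2\varepsilon$.

We also have $e^{z_k(f_k)}\ge1/2$. For Nnet-Survival this follows from $e^{-z_k(f_k)}\le2\varepsilon$. For PC-Hazard, $t=\rho_i\eta_k$ satisfies $t-1-\log t\le1/16$. This forces $\eta_k\ge t>1/2$, and so $e^{z_k}=e^{\eta_k}-1>1/2$.

Writing $G(j,k)=z_j(f_j)-z_j(f_k)=\langle w_j,f_j-f_k\rangle$, we obtain
$$\sum_{j<k}e^{-G(j,k)}\le4\varepsilon\qquad\text{for every }k.\tag{1}$$

**Step 2: A well-separated subfamily.** Put $\lambda=\min\{u,\log m\}$ and $g=\log(1/(4\varepsilon))+\lambda$. The set $I=\{j<m:|w_j|\le4\beta\}$ has at least $3m/4-1\ge m/4$ elements.

Taking $k=m$ in (1) gives $8\beta\ge\log(1/(4\varepsilon))+\log|I|$. The right side is at least $\log4$ and at least $g-\log4$. Hence $h:=g/(16\beta)\le1$.

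By (1), each $k$ has at most $e^\lambda$ predecessors $j$ with $G(j,k)<g$. Colour $I$ greedily in increasing order, giving such pairs different colours. At most $2e^\lambda$ colours are needed. The largest colour class $J$ has $|J|\ge m/(8e^u)$, and $G(j,k)\ge g$ for all $j<k$ in $J$.

**Step 3: Disjoint caps.** For $j\in J$ let $e_j=w_j/|w_j|$, which is defined because $G(j,m)>0$. Put
$$K_j=\{f_j+y:\ |y|\le1,\ \langle e_j,y\rangle>1-h\}.$$
For $j<k$ in $J$ we have $\langle e_j,f_j-f_k\rangle\ge h$, so $K_j$ misses the unit ball around $f_k$. The caps are therefore disjoint subsets of the ball of radius $2$.

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. Each cap contains a cone of height $h$ and base radius $\sqrt h$, whose volume is $\omega_{u-1}h^{(u+1)/2}/u$. Since $\omega_u\le2\omega_{u-1}$,
$$m\,h^{(u+1)/2}\le8u\,e^u\,2^{u+1}.$$
Thus $h\lesssim m^{-2/(u+1)}$, which is the lower bound.

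**Step 4: Concentric shells.** Let $L=\lceil(m+1)^{2/(u+1)}\rceil$. A maximal $L^{-1/2}$-separated subset of the unit ball of $\mathbb R^{u-1}$ has at least $L^{(u-1)/2}$ points, because balls of radius $L^{-1/2}$ around its points cover that ball. Lift it to the upper unit hemisphere of $\mathbb R^u$, which does not decrease distances, and call the result $E$.

There are at least $m+1$ points $(\frac12+\frac a{2L})e$ with $a\in\{1,\dots,L\}$ and $e\in E$. List $m+1$ of them as $f_j=(\frac12+\frac{a_j}{2L})e_j$, with $a_j$ nonincreasing. For $j<k$,
$$\Gamma(j,k):=4L\langle e_j,f_j-f_k\rangle\ge2(a_j-a_k)+L|e_j-e_k|^2\ge1 .$$

Fix $k$ and an integer $t\ge1$. The number of $j<k$ with $\Gamma(j,k)<t+1$ is at most $(t+1)(1+2\sqrt{t+1})^u\le8^{tu}$. It is therefore at most $M^t$, where $M=\min\{m,8^u\}$. With $g'=2\gamma+\log M$,
$$\sum_{j<k}e^{-g'\Gamma(j,k)}\le\sum_{t\ge1}\varepsilon^{2t}\le\varepsilon/2.\tag{2}$$

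**Step 5: The network.** Set $z_j(y)=8Lg'\langle e_j,y-f_j\rangle$. Give each event a target logit $t_i\in[0,g']$, namely $t_i=g'$ for Nnet-Survival and $t_i=\log(e^{1/\rho_i}-1)$ for PC-Hazard. Embed an event in interval $k$ at $f_k+t_ie_k/(8Lg')$. Embed every censored subject at $f_k$ with $k=m+1$.

The event logit equals $t_i$, so its excess loss is at most $\varepsilon^2$. Every logit with $j<k$ is at most $-2g'\Gamma(j,k)+g'\le-g'\Gamma(j,k)$. Since $\eta_j\le e^{z_j}$, (2) shows that the network $\varepsilon$-interpolates. Finally $R\le9/8$, so $\beta_{\max}\le9Lg'$, as required. ∎

### A.3 Proof of Lemma 4.4 (Slicing)

We construct affine subspaces $H_k$ of dimension $u-k$ and nonempty index sets $J_k$. Each $j\in J_k$ will win by $\mu_k=\frac12+2^{-k-1}$ at a point $y_j\in H_k\cap\operatorname{conv}\{f_1,\dots,f_m\}$. The sizes $m_k=|J_k|$ will satisfy
$$m_{k+1}\ge\frac{m_k^2}{16\pi\,2^k\Lambda}.\tag{3}$$
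Start with $H_0=\mathbb R^u$ and all indices. If $m_k=1$, any hyperplane of $H_k$ through the remaining point satisfies (3), because $\Lambda\ge1$. So suppose $m_k\ge2$, and let $\eta=2^{-k-2}$.

**Step 1: Each index wins along a segment.** For $j\in J_k$, let $j'$ be its successor in $J_k$, or its predecessor if $j$ is last. Put $d_j=|v_j-v_{j'}|$. The triangle inequality gives $\sum_{j\in J_k}d_j\le2\Lambda$.

Write $y_{j'}=y_j+t_*e$ with $|e|=1$ and $t_*>0$, and consider the convex function
$$\psi(t)=\max_{l\ne j}\,(C_l-C_j)(y_j+te).$$
Near $t_*$ the maximum is attained at $l=j'$, since $j'$ wins strictly at $y_{j'}$. The slope there is $\langle v_{j'}-v_j,e\rangle\le d_j$. By convexity, all slopes on $[0,t_*]$ are at most $d_j$, so $\psi(t)\le-\mu_k+d_jt$ on that interval.

Since $\psi(t_*)>0$, we have $d_j>0$ and $t_*>\eta/d_j$. Hence $j$ wins by $\mu_k-\eta=\mu_{k+1}$ on a subsegment $I_j$ of $[y_j,y_{j'}]$ of length $\eta/d_j$. By Cauchy–Schwarz, these segments have total length at least $\eta m_k^2/(2\Lambda)$.

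**Step 2: A random hyperplane meets many segments.** Let $(\xi,\xi_0)$ be standard Gaussian in $\mathbb R^{u+1}$. The hyperplane $\{y:\langle\xi,y\rangle+\xi_0=0\}$ separates points $a$ and $b$ with probability $\alpha/\pi$, where $\alpha$ is the angle between $(a,1)$ and $(b,1)$ (Goemans and Williamson, 1995). For $a,b$ in the unit ball,
$$\sin^2\alpha=\frac{|a-b|^2+|a|^2|b|^2-\langle a,b\rangle^2}{(1+|a|^2)(1+|b|^2)}\ge\frac{|a-b|^2}4 .$$
The separation probability is therefore at least $|a-b|/(2\pi)$. So the expected number of segments $I_j$ that are met is at least $\eta m_k^2/(4\pi\Lambda)$.

Almost surely the hyperplane cuts $H_k$ in an affine subspace of one lower dimension. Choose such a realization meeting at least the expected number of segments. Let $H_{k+1}$ be that subspace, let $J_{k+1}$ index the segments met, and take the new points $y_j$ in the intersections. This proves (3).

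**Step 3: Iteration.** By (3), the numbers $a_k=m_k/(32\pi\,2^k\Lambda)$ satisfy $a_{k+1}\ge a_k^2$. Hence $m_k\ge32\pi\Lambda\,a_0^{2^k}$, which is the claimed bound. ∎

### A.4 Proof of Lemma 4.5 (Counter embedding)

**Step 1: Continuous digits.** Put $P_0=1$ and $P_s=q_1\cdots q_s$. Let $\varphi_s(j)\in[-q_s/2,q_s/2)$ be congruent to $(j+\frac14)/P_{s-1}$ modulo $q_s$. Define
$$A_s=|\varphi_s|,\qquad S_s=\operatorname{sign}(\varphi_s)\min\{|\varphi_s|,\ q_s/2-|\varphi_s|,\ 1/8\},\qquad S_{u+1}=0,$$
and set $c_s=A_s+S_{s+1}$ for $s=1,\dots,u$. Thus $A_s$ is a triangle wave, and a small offset in the preceding coordinate records whether it is rising or falling.

Both $A_s$ and $S_s$ are $1$-Lipschitz functions of $\varphi_s$ on the circle $\mathbb R/q_s\mathbb Z$. Therefore
$$|c_s(j)|\le q_s,\qquad|c_s(j)-c_s(k)|\le q_s,\qquad|c_s(j+1)-c_s(j)|\le2/P_{s-1}.\tag{4}$$

**Step 2: Separation.** We claim that distinct $j,k\in\{1,\dots,m\}$ satisfy
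$$\max_s|c_s(j)-c_s(k)|\ge1/4.\tag{5}$$
Since $m\le P_u$, there is a least $s\le u$ with $j\not\equiv k\pmod{P_s}$. The numbers $\varphi=\varphi_s(j)$ and $\varphi'=\varphi_s(k)$ differ by an integer that is not a multiple of $q_s$. Hence $1\le|\varphi-\varphi'|\le q_s-1$.

If $\big||\varphi|-|\varphi'|\big|\ge1/2$, then coordinate $s$ proves (5), because $|S_{s+1}|\le1/8$.

Otherwise $\varphi$ and $\varphi'$ have opposite signs and $|\varphi+\varphi'|<1/2$. This excludes $s=1$, for which $\varphi+\varphi'\in\frac12+\mathbb Z$. Since $1\le|\varphi|+|\varphi'|\le q_s-1$, both moduli lie in $(\frac14,\frac{q_s}2-\frac14)$. So $S_s(j)$ and $S_s(k)$ equal $1/8$ and $-1/8$ in some order. Also $A_{s-1}(j)=A_{s-1}(k)$, because $j\equiv k\pmod{P_{s-1}}$. Coordinate $s-1$ now proves (5).

**Step 3: The network and its budget.** Let $g=128\gamma$ and define
$$f_j=\Big(\frac{c_s(j)}{2sq_s}\Big)_{s=1}^u,\qquad C_k(y)=g\sum_{s=1}^us\big[4sq_s\,c_s(k)\,y_s-c_s(k)^2\big].$$
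Embed the events of interval $j$ at $f_j$, and all censored subjects at $f_m$. Then $R^2\le\sum_s(2s)^{-2}<1$, and
$$D(j,k):=C_j(f_j)-C_k(f_j)=g\sum_ss\,\big(c_s(j)-c_s(k)\big)^2.\tag{6}$$

The numbers $r_s=q_s/P_{s-1}$ satisfy $r_1=q_1$ and $r_{s+1}/r_s=q_{s+1}/q_s^2\le1/2$. By (4), for $k<m$,
$$|w_k|=|v_k-v_{k+1}|\le8g\sum_ss^2r_s\le96\,g\,q_1 .$$

**Step 4: The losses.** Fix $j$. Let $\nu(k)\in\mathbb Z^u$ be obtained by rounding each coordinate of $8(c(k)-c(j))$ toward zero. Rounding changes a coordinate by less than $1$, so (5) makes $\nu$ injective. By (6), $D(j,k)\ge2\gamma\sum_ss\,\nu_s(k)^2$. Hence
$$-\log p_j(f_j)=\log\sum_ke^{-D(j,k)}\le\sum_{s\ge1}\log\sum_{\nu\in\mathbb Z}\varepsilon^{2s\nu^2}\le\frac{2\varepsilon^2}{(1-\varepsilon^2)^2}\le\varepsilon .$$
A censored subject has $j(i)<m$, so its loss is at most $-\log p_m(f_m)\le\varepsilon$. Finally, (4) and (6) give
$$-\log p_k(f_j)\le D(j,k)+\varepsilon\le gu^2\max_sq_s^2+\varepsilon .\qquad∎$$

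### A.5 Proof of Theorem 4.3 and Corollary 4.6 (Budget and width of N-MTLR)

**Step 1: Upper bound.** Let $h=\lceil m^{1/(2^u-1)}\rceil$ and $q_s=2h^{2^{s-1}}$. Then $q_{s+1}=q_s^2/2$ and $q_1\cdots q_u\ge h^{2^u-1}\ge m$. Lemma 4.5 gives $\beta_{\max}\lesssim\gamma h$.

**Step 2: Lower bound.** At the embedding $f_j$ of any event in interval $j$, interpolation gives $\sum_{k\ne j}e^{C_k-C_j}\le2\varepsilon$. So $j$ wins there by $\gamma/2$.

Divide all logits by $\gamma/2$. The path of gradients then has length at most $\Lambda=2m\beta/\gamma$. Moreover $\Lambda\ge1$, since $2\le\langle v_1-v_2,f_1-f_2\rangle\le2|v_1-v_2|$.

Apply Lemma 4.4 with $k=u$. The subspace is a single point, at which at most one index can win by $1/2$. Thus $m\le(64\pi\beta/\gamma)^{2^u-1}$, which proves the theorem.

**Step 3: Width.** Once $K$ is large enough to absorb the constants, $m^{1/(2^u-1)}\le\sqrt K$ is sufficient for $\beta_{\max}\le K\gamma$, and $m^{1/(2^u-1)}\le K^2$ is necessary. Solving for $u$ gives the first assertion of the corollary. The second follows from Theorem 4.2 and $u\,m^{2/(u+1)}\ge\log m$. ∎

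### A.6 Proof of Theorem 4.8 (Trade-off between budget and test loss)

For (a), let $h=\lceil B\rceil$, $t=2\lceil\sqrt Q\rceil$ and $q_s=\min\{2h^{2^{s-1}},t\}$. Whichever term attains the minimum, $q_{s+1}\le q_s^2/2$. Also $q_1\cdots q_u\ge\Phi_u(B,Q)\ge m$. The loss of any fresh outcome at $x_i$ is at most $\max_k\{-\log p_k(x_i)\}$, so Lemma 4.5 gives (a).

We prove (b) in three steps.

**Step 1: Test loss controls the average logit gap.** Let $f_j$ be the mean embedding of the training events in interval $j$. It lies in the unit ball. Since the logits are affine, $j$ wins there by $\gamma/2$. Using $-\log p_k\ge C_j-C_k$ and Assumption 4.7,
$$\mathcal L_{\rm test}\ge\frac{\kappa^2}{m^2}\sum_{j,k}\big(C_j(f_j)-C_k(f_j)\big).\tag{7}$$
Divide all logits by $\gamma/2$. The margins are now at least $1$, and the path of gradients has length at most $\Lambda=2mB$. The nonnegative matrix $D(j,k)=C_j(f_j)-C_k(f_j)$ has average entry at most $2Q$.

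We may assume that the $f_j$ affinely span $\mathbb R^u$. Otherwise, restrict to their affine hull and take its point nearest to zero as the origin. This increases no norm and leaves $D$ unchanged, and the desired bound is nondecreasing in $u$.

**Step 2: A change of coordinates.** Let $\bar f$ and $\bar v$ be the averages of the $f_j$ and the $v_k$. The matrix $\langle v_k-\bar v,f_j-\bar f\rangle$ is obtained from $-D$ by subtracting row and column means and adding back the grand mean. Its average absolute entry is therefore at most $8Q$. In terms of the norm
$$\|v\|_*=\frac1m\sum_j|\langle v,f_j-\bar f\rangle|,$$
this says that $\frac1m\sum_k\|v_k-\bar v\|_*\le8Q$.

Auerbach's lemma (Lindenstrauss and Tzafriri, 1977, Proposition 1.c.3) provides a basis $e_1,\dots,e_u$ with $\|e_s\|_*=1$ in which every coordinate of every vector $v$ has modulus at most $\|v\|_*$. Let $G_k$ be the coordinate vector of $v_k-\bar v$, and let $F(y)=(\langle e_s,y-\bar f\rangle)_{s=1}^u$. Then $\frac1m\sum_j\|F(f_j)\|_1=u$, and
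$$\langle G_j-G_l,F(y)-F(y')\rangle=\langle v_j-v_l,y-y'\rangle.\tag{8}$$
Two applications of Markov's inequality give a set $J$ of at least $m/2$ indices on which
$$|F(f_j)|\le U:=4u,\qquad|G_j|\le V:=32\sqrt u\,Q .$$

**Step 3: Slice, then pack.** Fix $k\in\{0,\dots,u\}$. Apply Lemma 4.4 to the subfamily $J$, whose path of gradients has length at most $\Lambda$. We obtain an affine subspace $H$ of dimension $u-k$ and
$$N\ge\tfrac m2\,(128\pi B)^{-(2^k-1)}$$
indices that win by $1/2$ within $J$, at points $y_j\in H\cap\operatorname{conv}\{f_l:l\in J\}$. By convexity, $|F(y_j)|\le U$. Adding the margin inequalities of two such indices and using (8) gives $\langle G_j-G_l,F(y_j)-F(y_l)\rangle\ge1$.

Let $\Pi$ be the orthogonal projection onto the linear space parallel to $F(H)$, and put $\zeta_j=F(y_j)/U+\Pi G_j/V$. These points have norm at most $2$ and lie in an affine subspace of dimension $u-k$. The inequality $|a+b|^2\ge4\langle a,b\rangle$ gives $|\zeta_j-\zeta_l|^2\ge4/(UV)$ for $j\ne l$. By the volume bound,
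$$N\le(1+2\sqrt{UV})^{u-k}\le(24u\sqrt Q)^{u-k}.$$
Combining the two bounds on $N$ gives $m\le(256\pi B)^{2^k-1}(48u\sqrt Q)^{u-k}$. Minimizing over $k$ proves (b). ∎

### A.7 Proof of Corollary 4.9 (Minimal norm is not benign)

Constants may now depend on $u$, $\kappa$ and $K$. For any interpolating network, put $B=64\pi\beta/\gamma$ and $Q=4\mathcal L_{\rm test}/(\kappa^2\gamma)$. Section A.5 gives $B\ge1$, and (7) gives $Q\ge1$. Theorem 4.8(b) yields
$$m\lesssim B^{2^k-1}Q^{(u-k)/2}\qquad(0\le k\le u).\tag{9}$$

For (i), we have $B\lesssim m^{1/(2^u-1)}$. Then (9) with $k=u-1$ gives $Q\gtrsim m^{2^u/(2^u-1)}$, which is the lower bound.

For the upper bound, note that for $k<m$ the logit $z_k=C_k-C_{k+1}$ changes sign between $f_k$ and $f_{k+1}$. Hence $|z_k|\le2|w_k|$ on the unit ball, and any two cumulative logits differ there by at most $2m\beta$. It follows that $\mathcal L_{\rm test}\le2m\beta+\log m$, which has the stated order.

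For (ii), (9) with $k=0$ gives $Q\gtrsim m^{2/u}$. Since $\Phi_u(m^{1/u},m^{2/u})=m$, Theorem 4.8(a) attains this order with $\beta_{\max}\lesssim\gamma m^{1/u}$. Finally, if $Q\lesssim m^{2/u}$, then (9) with $k=1$ gives $B\gtrsim m^{1/u}$. ∎
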